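# UNBIASED ROOT-N ESTIMATION OF EFFECT TRAJECTORIES FROM A CONSTANT NUMBER OF NETWORK REPLICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a dynamic network, outcomes carry treatment effects across many hops and lags, and each unit may respond differently at each time. We ask how many independent trajectories are needed to estimate policy effects at the parametric rate in the number of units $N$. In a sequentially randomized experiment, **a constant number suffices**. Our model gives every unit and time its own unknown finite-valued mechanism, subject to candidate degree $\Delta$, probability floor $\kappa$, and total influence $L$. We construct a signed g-formula estimator that is exactly unbiased for partial and global regimes. Once the number $R$ of trajectories exceeds a constant depending only on $(\Delta,\kappa,L)$, its mean squared error has the minimax order $1/(RN)$, uniformly in the horizon. The critical number of trajectories lies between $\kappa^{-(\Delta-2)}/18$ and $\mathrm{poly}(\Delta,L)\,\kappa^{-(\Delta+2)}$. Below the first value, the minimax rate is polynomially slower. When the assignment law is unknown, order $\log N$ trajectories are necessary and sufficient.

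## 1 INTRODUCTION

Under dynamic network interference, a treatment changes nearby outcomes, and these change later treatments and more distant outcomes. Anonymous (2026) estimate the resulting direct, peer, total, and interaction effect trajectories from $R$ independent runs of one network. Their guarantees fix the network and horizon and let $R\to\infty$. Yet a whole network is expensive to replicate. We study the opposite limit, in which $R$ is fixed and the network grows.

Two obstacles arise when mechanisms are not shared across units or times. Assignment weighting is unbiased, but its variance can grow exponentially in the number of treatments that reach an outcome. Fitting each local mechanism avoids those weights, but leaves only $R$ observations per mechanism. A fixed fraction of the local configurations visited by the target policy is then never observed. Averaging over units does not remove the resulting bias, which is an incidental parameter problem (Neyman & Scott, 1948).

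We remove both obstacles at once. We build a counterfactual trajectory from observed local transitions. Where transitions are scarce, we rearrange the data by moves whose likelihood ratio is known. A signed correction then restores the law of the data and preserves the law of the counterfactual.

We make three contributions:

- We construct an exactly unbiased estimator of the whole counterfactual law, using only local corrections to the plug-in g-formula (Theorem 4.1).
- We prove that a constant number of trajectories gives mean squared error $O(1/(RN))$, for every horizon and intervention window (Theorem 4.2). No exposure mapping, shared mechanism, stationarity, or nuisance convergence is assumed.
- We show that this rate is optimal, locate the critical number of trajectories up to a factor polynomial in $(\Delta,L,1/\kappa)$, and show that no constant suffices without a known assignment law (Theorem 5.1).

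## 2 RELATED WORK

**Longitudinal policy evaluation.** The g-formula identifies sequential effects (Robins, 1986). Weighted and augmented estimators are unbiased under known assignment, but can have variance exponential in the horizon (Jiang & Li, 2016). Marginalized weighting avoids this for time-varying mechanisms (Xie et al., 2019; Yin & Wang, 2020). The bound of Yin & Wang requires more episodes than both the horizon and the inverse of the smallest state–action probability. For a network, the latter is exponential in $N$. Hallak et al. (2015) exploit factored transitions with many trajectories, and Kallus & Uehara (2022) exploit time invariance. With hidden states, the minimax rate is slower than parametric (Hu & Wager, 2023).

**Interference over time.** The closest formulation is that of Anonymous (2026), whose partial regimes we include. They allow continuous outcomes and estimated propensities, so neither model contains the other. Large-network guarantees have used mechanisms shared across units (van der Laan, 2014), time-invariant mechanisms in a mean-field limit (Li & Wager, 2022), or states that evolve independently given treatments (Jia et al., 2023). Recent work uses local exposure sufficiency (Li & Liu, 2026) or a parametric model with low-rank heterogeneity (Paschalidis et al., 2026). We know of no earlier horizon-uniform root-$N$ guarantee with fixed $R$, outcome contagion, and a separate unknown mechanism at every unit and time.

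**Incidental parameters and proof tools.** Eliminating nuisance parameters through sufficient statistics is classical (Andersen, 1970). Theorem 5.1(c) parallels the exponentially shrinking identified sets of Chernozhukov et al. (2013). We borrow trajectory stitching from Fonteneau et al. (2010), count-preserving moves from Diaconis & Sturmfels (1998), and the exchange of two samples inside a common boundary from van den Berg (1993). The variance proof uses influence matrices (Dobrushin, 1968), a covariance bound in the style of Föllmer (1982), and an expansion over connected sets as in Kotecký & Preiss (1986). The new ingredient is the signed repair in Eq. (3). We prove the versions of these tools that we need.

## 3 PROBLEM SETUP

### 3.1 Trajectories and Local Mechanisms

A trajectory consists of treatments $Z_{i,t}$ and outcomes $Y_{i,t}$ for units $i\le N$ and times $t\le T$. List these variables in temporal order as $X_1,\dots,X_n$, and call each index a *site*. Each $X_v$ takes values in a finite subset of $[0,1]$, in which we fix a *base value*.

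Site $v$ has a known set of candidate parents $\mathrm{pa}(v)\subseteq[v-1]$ and a *family* $\mathrm{pa}(v)\cup\{v\}$. The trajectory law is

$$P(x)=\prod_{v=1}^n p_v(x_v\mid x_{\mathrm{pa}(v)}).\tag{1}$$

We observe an $R\times n$ table $D$ whose rows are independent draws from $P$.

Outcome kernels are unknown and unrelated to one another. They absorb fixed covariates, unit and time effects, and the strength and delay of every candidate tie. Treatment kernels may depend on earlier outcomes. Unless stated otherwise they are known, as in a sequentially randomized experiment.

### 3.2 Regimes and Effect Trajectories

A regime $g$ replaces any set of treatment kernels by specified kernels $g_v(\cdot\mid x_{\mathrm{pa}(v)})$, which may be deterministic. Put $g_v=p_v$ at all other sites. Under sequential randomization, the counterfactual law is $P^g=\prod_v g_v$ (Robins, 1986).

Choose a set $\mathcal I$ of outcome sites and a regime $g(v)$ for each $v\in\mathcal I$. Our targets are

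$$V_v=\mathbb E^{g(v)}[X_v],\qquad \Psi=\frac1{|\mathcal I|}\sum_{v\in\mathcal I}V_v.\tag{2}$$

Taking $\mathcal I$ to be the $N$ outcomes at time $t$ gives a population value $\Psi_t$. A common regime gives a global policy value, such as the value of treating everyone at all times. Focal-specific regimes give the values $\Psi_t^{ab}$ of Anonymous (2026), whose contrasts are the direct, peer, total, and interaction effects.

### 3.3 Assumptions

Let $G$ be the graph joining two distinct sites when they lie in a common family. Let $\|\cdot\|_*$ denote the largest absolute row or column sum of a matrix.

**Assumption 3.1** (Bounded candidate degree). $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$.

**Assumption 3.2** (Positivity). Every conditional probability in Eq. (1) is at least $\kappa\in(0,1/2]$.

**Assumption 3.3** (Bounded total influence). There is a nonnegative matrix $C$, with $C_{vu}=0$ unless $u\in\mathrm{pa}(v)$, such that changing $x_u$ alone moves $p_v$, and each target regime's $g_v$, by at most $C_{vu}$ in total variation. The matrix $\Gamma=\sum_{k\ge0}C^k$ satisfies $\|\Gamma\|_*\le L$.

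Assumption 3.1 holds for a bounded-degree proxy network with bounded direct hop and lag ranges. Mediated effects can still travel arbitrarily far, and neighborhoods can grow exponentially. Assumption 3.3 allows any finite $L$. For regimes that substitute fixed treatment probabilities, it is a condition on the observed process alone.

## 4 METHODOLOGY

We define an auxiliary process with signed weights that generates a table together with a counterfactual path. Its table marginal will be $P^{\otimes R}$ and its path marginal will be $P^g$. The estimator is the signed conditional law of the path given the observed table.

### 4.1 Building a Counterfactual Path

Distances and connected components refer to $G$. Write $U^{+r}$ for the sites within distance $r$ of $U$, and $\partial U=U^{+1}\setminus U$. Assume $R\ge3$. Call rows $1,2,3$ *carriers* and the others *donors*. Set

$$m=4\Delta+5,\qquad M=(\Delta+1)m+1.$$

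After step $w$, the state consists of a table with $w$ columns, a *record* $x_{1:w}$, a *working path* $y_{1:w}$, and a *locked set* $B\subseteq[w]$. All start empty. We maintain the following invariant.

> **(I)** On each component of $B$, the working path agrees with some carrier.

Step $w$ has three parts.

1. **Append.** Add column $w$, drawing each row's entry independently from $p_w$ given that row's parents.
2. **Draw.** At a treatment site, draw $x_w$ from $g_w(\cdot\mid y_{\mathrm{pa}(w)})$. At an outcome site, copy $x_w$ from a uniformly chosen row that agrees with $y$ on $\mathrm{pa}(w)$. Put $y_w=x_w$.
3. **Test.** Raise an *alarm* if, for some $u\in w^{+1}\cap[w]$, some configuration on $u^{+1}\cap[w]$ is shown by fewer than $M$ donors.

Without an alarm, the step ends. Otherwise we repair and branch as follows.

### 4.2 Repairing the Table

Suppose two rows agree on $\partial U\cap[w-1]$, where $U\subseteq[w-1]$. To *exchange them along $U$*, swap their entries on $U$. If $U$ meets $\mathrm{pa}(w)$, also swap their entries in column $w$.

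To *reset* a carrier to value $b$ at a site $u\in[w-1]\setminus B$, do nothing if it already has that value. Otherwise exchange it along $\{u\}$ with the first donor that has $b$ at $u$ and agrees with it on $\partial\{u\}\cap[w-1]$.

Put $B'=B\cup(w^{+1}\cap[w])$, and let $A$ be the component of $B'$ containing $w$. Label each component of $B$ inside $A$ by the first carrier that agrees with $y$ on it. Starting from the current table $D_0$, perform three stages, taking components in order of their least sites and sites in increasing order.

- **Stage 1.** For each component $U$ labelled 2, reset carriers 1 and 2 to the base value throughout $\partial U\cap[w-1]$. Then exchange them along $U$.
- **Stage 2.** Do the same with carriers 1 and 3 for the components labelled 3.
- **Stage 3.** Reset carrier 1 to $y_u$ at every $u\in A\setminus(B\cup\{w\})$. If its entry in column $w$ differs from $y_w$, correct it. At an outcome site, swap that entry with the entry of the first row agreeing with $y$ on the family of $w$. At a treatment site, overwrite it.

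Let $D_j$ be the table after Stage $j$. In $D_3$, carrier 1 agrees with $y$ throughout $A$.

### 4.3 Signed Branching and the Estimator

Keeping $D_3$ would distort the law of the table. We cancel this distortion using the fact that each stage leaves some carrier unchanged. Let $y^j$ be $y$ with its entries on $A$ replaced by those of the first carrier unchanged by Stage $j$. Writing brackets for point masses, replace $[D_0,y]$ by

$$[D_3,y]+\sum_{j=1}^3\Big([D_{j-1},y^j]-[D_j,y^j]\Big).\tag{3}$$

All seven branches keep the record $x$ and use the locked set $B'$. The table marginal of Eq. (3) telescopes to $[D_0]$, and its path marginal is $[y]$.

A *history* is a sequence of appended columns, draws, and branches. The *weight* of a step is the product of three factors:

- the probability of its draw;
- the sign of its branch, or one if there is no alarm;
- the ratio $p_w(\text{old}\mid y_{\mathrm{pa}(w)})/p_w(\text{new}\mid y_{\mathrm{pa}(w)})$ if the retained table contains a treatment overwritten at this step, and one otherwise.

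The ratio uses the working path before branching. All three factors are known. For the observed table $D$, define

$$\widehat P^g(x)=\sum_{\substack{\text{histories with record }x\\ \text{and final table }D}}\ \prod_{w=1}^n(\text{weight of step }w),\qquad \widehat V_v=\sum_x x_v\,\widehat P^{g(v)}(x).\tag{4}$$

### 4.4 Guarantees

**Theorem 4.1** (Exact unbiasedness). *Under Assumptions 3.1–3.2, the construction is well defined for every $R\ge3$ and every regime $g$. It satisfies $\sum_x\widehat P^g(x)=1$ and $\mathbb E\widehat P^g(x)=P^g(x)$ for all $x$.*

**Theorem 4.2** (A constant number of trajectories suffices). *There is an absolute constant $c_0$ with the following property. Suppose Assumptions 3.1–3.3 hold and*

$$R\ge R_0:=\big\lceil(\Delta L)^{c_0}\kappa^{-(\Delta+2)}\big\rceil.$$

*Average Eq. (4) over $\lfloor R/R_0\rfloor$ disjoint batches of $R_0$ trajectories. The resulting estimators are unbiased and satisfy*

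$$\max_{v\in\mathcal I}\sum_{v'\in\mathcal I}\big|\mathrm{Cov}(\widehat V_v,\widehat V_{v'})\big|\le\frac{8L^2R_0^2}{R}.\tag{5}$$

*Consequently, their average $\widehat\Psi$ satisfies*

$$\mathbb E(\widehat\Psi-\Psi)^2\le\frac{8L^2R_0^2}{R\,|\mathcal I|}.\tag{6}$$

Each point of an effect trajectory therefore has mean squared error $O(1/(RN))$, and its time average has mean squared error $O(1/(RNT))$. The constants do not depend on $N$, $T$, or the number of treatments the regime changes. With $R$ fixed, no individual mechanism can be estimated consistently. Appendix B proves both theorems.

## 5 HOW MANY TRAJECTORIES ARE NECESSARY

Fix $(\Delta,\kappa,L)$. Let $\mathcal R_{\rm known}(N,R)$ be the minimax mean squared error for $\Psi_t$ over outcome kernels satisfying Assumptions 3.1–3.3. We take the worst case over horizons, target times, candidate parents, assignment laws, and regimes. Define $\mathcal R_{\rm unknown}(N,R)$ in the same way, but withhold the assignment law from the estimator. Biased estimators are allowed in both.

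**Theorem 5.1** (Replication thresholds). *Let $\Delta\ge3$, $\kappa\le1/3$, and $L\ge2$. There are $c,c'>0$, depending only on these parameters, such that:*

*(a) For all $N$ and $R$, $\mathcal R_{\rm known}(N,R)\ge c/(RN)$.*

*(b) If $R<\kappa^{-(\Delta-2)}/18$, then $\mathcal R_{\rm known}(N,R)\ge cN^{-a}$, where*

$$a=\frac{\log(9\Delta^2)}{\log\{\Delta^2/(2R\kappa^{\Delta-2})\}}<1.$$

*(c) For all $N$ and $R$,*

$$c\Big(\frac1{RN}+e^{-6R}\Big)\le\mathcal R_{\rm unknown}(N,R)\le c'\Big(\frac1{RN}+e^{-\kappa^\Delta R}\Big).$$

Let $R_*$ be the least $R$ for which $\mathcal R_{\rm known}(N,R)=O(1/N)$. Theorems 4.2 and 5.1 give

$$\tfrac1{18}\,\kappa^{-(\Delta-2)}\le R_*\le\big\lceil(\Delta L)^{c_0}\kappa^{-(\Delta+2)}\big\rceil.\tag{7}$$

Thus the required replication is governed by the rarity of a local configuration. Without a known assignment law, fixed $R$ does not even permit uniform consistency, and root-$N$ estimation takes order $\log N$ trajectories. Appendix C gives the proofs.

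## 6 CONCLUSION

A known assignment law and a constant number of trajectories permit exactly unbiased root-$N$ estimation under dynamic network interference, even when every unit and time has its own mechanism. The guarantee requires finite-valued observed states, candidate parents that include the true parents, positivity, and bounded total influence. Our constants are large, and Eq. (7) shows that their exponential dependence on $\Delta$ is unavoidable. The result is statistical: Eq. (4) is an explicit finite sum, but we do not give an efficient algorithm for it.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Section 4 specifies the estimator, and Appendices B–C contain all proofs.

## A NOTATION

**Counting.** Each alphabet has at most $1/\kappa$ values. A ball of radius $r$ has at most $\Delta^{r+1}$ sites. At most $\Delta^{2k}$ connected sets of size $k$ contain a given site, since each is traced by a walk of length $2(k-1)$.

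**Kernels.** The *size* of a signed kernel $f$ is $|f|=\sup_x\frac12\sum_b|f(b\mid x)|$. If $f$ has zero mass, then $|\sum_b f(b\mid x)\psi(b)|\le|f|\,(\max\psi-\min\psi)$.

**Matrices.** Let $\Omega_{vu}=\mathbf 1\{u\in\mathrm{pa}(v)\}$, so $\|\Omega\|_*\le\Delta$. The norm $\|\cdot\|_*$ is submultiplicative. Expanding $\sum_k(C+H)^k=\Gamma\sum_k(H\Gamma)^k$ gives

$$H\ge0,\quad\|H\|_*\le\frac1{2L}\quad\Longrightarrow\quad\Big\|\sum_{k\ge0}(C+H)^k\Big\|_*\le2L.\tag{8}$$

**Constants.** Throughout Appendix B,

$$s=\frac1{32L\Delta^2},\quad \tau=\frac{s}{32L\Delta^9},\quad \delta=\frac\tau2,\quad \gamma=\frac1{2L\Delta},\quad K=\frac{(R/\kappa)^{m+5}}{\delta}.$$

## B ESTIMATION THEORY

### B.1 Feasibility and Exact Unbiasedness

**Lemma B.1** (Bounded editing). *Along any history, including a repair in progress, the donor entries of any one column are changed at most $m$ times in total.*

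*Proof.* Fix $u$. After step $u$, and while $u$ is unlocked, a carrier's entry at $u$ changes only through a reset. Each carrier is therefore changed to the base value at most once. One Stage 3 reset may follow, in the step that locks $u$. Hence at most four resets at $u$ alter the table, and each changes one donor entry in column $u$. After $u$ is locked, only carriers exchange entries there.

During step $u$ itself, donor entries in column $u$ change only through resets at its parents, at most $4\Delta$ in all, and through the final swap. The total is at most $4\Delta+5$. ∎

**Lemma B.2** (Feasibility). *Every operation in Section 4 is possible, and every branch satisfies (I). Except for treatment overwrites, all moves preserve the likelihood of the table.*

*Proof.* Families are cliques of $G$. If the family of some $v<w$ meets $U$, it lies in $U\cup\partial U$. An exchange along $U$ therefore swaps the two rows' complete configurations on that family. The same holds for the family of $w$, by the rule for column $w$. Other families are unchanged. The final outcome swap is between rows with equal parent configurations. All family counts, and hence the likelihood, are preserved.

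Now assume (I) before step $w$. Let $u\in[w-1]\setminus B$, and put $w'=\max(u^{+1}\cap[w-1])$. Step $w'$ raised no alarm, because an alarm would have locked $u$. At that time, every configuration on $u^{+1}\cap[w-1]$ was shown by at least $M$ donors. By Lemma B.1, at least $M-(\Delta+1)m=1$ donor still shows it. Thus every reset is possible. The resets in Stages 1 and 2 are at unlocked sites, since $U$ is a component of $B$.

If $w$ has an unlocked parent $u$, then $\mathrm{pa}(w)\subseteq u^{+1}\cap[w-1]$, so some donor matches $y$ on $\mathrm{pa}(w)$. Otherwise $\mathrm{pa}(w)$ is empty or lies in one component of $B$, so a carrier matches. Thus the draw is possible. At an outcome site, the draw exhibits a row matching $y$ on the whole family. Such a row still exists at the final swap, because family counts are preserved.

Stage 1 leaves carrier 3 unchanged, and Stage 2 leaves carrier 2 unchanged. Stage 3 changes at most one of those two. Thus $y^j$ agrees on $A$ with a carrier in both $D_{j-1}$ and $D_j$. Also, $y$ agrees on $A$ with carrier 1 in $D_3$. All edits lie in $A^{+1}$, which misses every other component of $B'$. Hence (I) holds in all seven branches. ∎

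**Proof of Theorem 4.1.** Let $\nu$ be the signed law of the auxiliary process. Appending a column extends its table marginal according to $P^{\otimes R}$. Drawing and branching leave that marginal unchanged. So the final table marginal is $P^{\otimes R}$.

From any reachable state, the draw has law $g_w(\cdot\mid y_{\mathrm{pa}(w)})$ after averaging over the new column. At an outcome site, this holds because the matching rows are determined before the column is generated. Equation (3) preserves the marginal of $(x,y)$. By induction, that marginal is concentrated on $x=y$ and gives $x$ the law $P^g$.

Let $\ell$ denote the likelihood of a table. In a given history, let $D^{w,-}$ and $D^w$ be the tables before and after the repair at step $w$. The probabilities of the appended columns multiply to

$$\prod_w\frac{\ell(D^{w,-})}{\ell(D^{w-1})}=\ell(D^n)\prod_w\frac{\ell(D^{w,-})}{\ell(D^w)}.$$

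By Lemma B.2, the ratios on the right are exactly the treatment ratios of Section 4.3. Therefore $\nu(D,x)=\ell(D)\widehat P^g(x)$. Summing over $x$ proves normalization, and summing over $D$ proves unbiasedness. ∎

### B.2 Factorization over Irregular Regions

From here on, assume $R\ge7$. Call a site $u$ *irregular* in $D$ if either of the following holds:

- Some configuration on $u^{+1}$ is shown by fewer than $2M$ donors.
- The site is an outcome, and one of its empirical conditional laws is more than $\delta$ from the true law in total variation.

Let $W$ be the set of sites within distance one of an irregular site, and let $\Lambda=W^{+3}$. The components of $\Lambda$ are called *blocks*. For $w\notin\Lambda$, let $\widehat g_w$ be the empirical kernel at an outcome site, and $g_w$ at a treatment site.

**Lemma B.3** (Factorization). *For each block $S$, there are functions $h_{S,w}(x)$, $0\le w\le n$, such that*

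$$\widehat P^g(x)=\prod_{w\notin\Lambda}\widehat g_w(x_w\mid x_{\mathrm{pa}(w)})\prod_{S\text{ a block}}h_{S,n}(x).\tag{9}$$

*They have the following properties.*

1. *The function $h_{S,w}$ depends on $x$ only through $S^{+1}\cap[w]$. Both this function and the event that $S$ is a block depend on $D$ only through the columns in $S^{+6}$.*
2. *We have $h_{S,0}=1$. If $w\notin S$, then $h_{S,w}=h_{S,w-1}$. If $w\in S$, then $\sum_{x_w}h_{S,w}=h_{S,w-1}$.*
3. *We have $\sup_x|h_{S,w}(x)|\le(R/\kappa)^{(m+4)|S|}$.*

*Proof.* For a set $W'$ and a prescribed record $x$, define the *$W'$-run* by setting $y_w=x_w$ at each draw and testing only at steps in $W'$. If a repair cannot be completed, ignore its alarm. If an outcome draw has no matching row, use the uniform law for its probability. Lemma B.1 holds for these runs, with the same proof. By Lemma B.2, these conventions never affect a history of nonzero weight when $W'=[n]$.

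Consider a history of any such run that ends at $D$, and a step $w\notin W$. Every site of $w^{+1}$ is regular. By Lemma B.1, each count that the test would examine is at least $2M-(\Delta+1)m\ge M$. So the $[n]$-run and the $W$-run have the same histories ending at $D$.

In the $W$-run, locked sites lie in $W^{+1}$ and edited entries lie in $W^{+2}$. A step $w\notin\Lambda$ reads no edited entry, so its weight is $\widehat g_w$. A step in a block $S$ writes only in $S$. It reads only in $S^{+1}$, which meets no other block. Hence the histories ending at $D$ form a Cartesian product over blocks, with each factor specifying that block's appended columns and branches. Their weights multiply.

Define $h_{S,w}$ by summing over the $w$-step histories of the $(W\cap S)$-run that end at the first $w$ columns of $D$, keeping only the weights of steps in $S$. This gives Eq. (9). The event that $S$ is a block, and the set $W\cap S$, are determined by irregularity on $S^{+5}$. Property 1 follows.

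For property 2, steps outside $S$ make no edit and contribute no weight. For $w\in S$, fix the state just before branching. All branches ending at a given table have the same likelihood ratio. By Eq. (3), their signs sum to one if that table is $D_0$, and to zero otherwise. Thus only histories already at the first $w$ columns of $D$ contribute. Their draw probabilities sum to one over $x_w$.

For property 3, each appended column in $S$ differs from the corresponding column of $D$ in at most $m+3$ entries. This leaves at most $(R/\kappa)^{m+3}$ choices. Each step has at most seven branches, and its weight has absolute value at most $1/\kappa$. Columns outside $S$ are determined. ∎

### B.3 Large Blocks Are Rare

Put

$$\rho=\frac{(R-3)\kappa^{\Delta+1}}2,\qquad \varepsilon=\kappa^{-\Delta-1}2^{1/\kappa}e^{-\rho\delta^2},\qquad \vartheta=2(2\sqrt\varepsilon)^{1/\Delta^7}.$$

**Lemma B.4** (Joint rarity). *Suppose $\rho\ge2M$ and $\varepsilon\le1/4$. The probability that given disjoint sets $S_1,\dots,S_k$ are all blocks is at most $\vartheta^{\sum_j|S_j|}$.*

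*Proof.* Generate each table entry from its own uniform random variable. By positivity, we can reserve for each value an interval of length $\kappa$ that *forces* that value, whatever the parents are.

Let $E_u$ be the event that some configuration on $u^{+1}$ is forced in fewer than $\rho$ donors. Each such count is binomial with mean at least $2\rho$. Chernoff's bound gives $\Pr(E_u)\le\kappa^{-\Delta-1}e^{-\rho/4}\le\varepsilon$. These events are independent for sites at pairwise distances at least three.

Let $E'_u$ be the event that every parent configuration of $u$ appears at least $\rho$ times, but some empirical conditional law has error above $\delta$. This event is determined by the columns up to $u$. Given the earlier columns, Hoeffding's inequality and a union bound over subsets of the alphabet bound its probability by $\kappa^{-\Delta}2^{1/\kappa}e^{-2\rho\delta^2}\le\varepsilon$. Hence any $j$ of these events have joint probability at most $\varepsilon^j$.

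Irregularity of $u$ implies $E_u\cup E'_u$. Let $U$ have pairwise distances at least three. If all its sites are irregular, one type of event occurs at half of them or more. This has probability at most $(2\sqrt\varepsilon)^{|U|}$.

If all $S_j$ are blocks, let $S$ be their union. Choose a maximal set $U$ of irregular sites in $S$ with pairwise distances at least three. Then $S\subseteq U^{+6}$, so $|U|\ge|S|/\Delta^7$. A union bound over at most $2^{|S|}$ choices of $U$ finishes the proof. ∎

### B.4 A Summable Local Expansion

Let $\bar g_w=(1-\delta)g_w+\delta\cdot\mathrm{Uniform}$, so that $\bar g_w\ge\delta\kappa$. We expand Eq. (9) around these deterministic kernels.

A *mark* is a pair $\alpha=(w,S)$, where $S$ is empty or is a connected set containing $w$. We call $w$ its *root* and write

$$S_\alpha=S\cup\{w\},\qquad I_\alpha=S_\alpha^{+1}\cap[w-1],\qquad U_\alpha=S_\alpha^{+6}.$$

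Define signed kernels for $x_w$ by

$$e_{w,\emptyset}=\mathbf 1\{w\notin\Lambda\}(\widehat g_w-\bar g_w),\qquad e_{w,S}=\mathbf 1\{S\text{ is a block}\}\,\frac{h_{S,w}-h_{S,w-1}\,\bar g_w}{\prod_{u\in S,\,u<w}\bar g_u}.$$

By Lemma B.3, $e_\alpha$ has zero mass, takes its inputs from $I_\alpha$, and depends only on the data columns in $U_\alpha$. Its size satisfies

$$|e_{w,\emptyset}|\le2\delta=\tau,\qquad |e_{w,S}|\le K^{|S|}.\tag{10}$$

For a block $S$, telescoping gives

$$h_{S,n}=\Big(\prod_{u\in S}\bar g_u\Big)\Big(1+\sum_{w\in S}\frac{e_{w,S}}{\bar g_w}\Big).$$

Substitute this into Eq. (9), with $g=g(v)$. We obtain the finite expansion

$$\widehat V_v=\sum_{\mathcal P}F_{v,\mathcal P},\qquad F_{v,\mathcal P}=\sum_x x_v\prod_{\alpha\in\mathcal P}e_\alpha\prod_{w\text{ not a root}}\bar g_w.\tag{11}$$

Here $\mathcal P$ ranges over collections of marks with distinct roots and disjoint sets $S$. The term $F_{v,\emptyset}$ is deterministic. Every other term depends only on the columns in $U_{\mathcal P}=\bigcup_{\alpha\in\mathcal P}U_\alpha$.

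To bound these terms, introduce a variable $t_\alpha$ for each mark. Define polynomials with nonnegative coefficients recursively by

$$z_w=\sum_uC_{wu}z_u+\sum_{\substack{U\subseteq\mathrm{pa}(w)\\|U|\ge2}}\prod_{u\in U}(2z_u)+\sum_{\alpha\text{ rooted at }w}t_\alpha\prod_{u\in I_\alpha}(1+2z_u).\tag{12}$$

Let $c_{v,\mathcal P}$ be the coefficient of $t^{\mathcal P}=\prod_{\alpha\in\mathcal P}t_\alpha$ in $z_v$. It does not depend on the regime.

**Lemma B.5** (Coefficient bound). *For nonempty $\mathcal P$, $|F_{v,\mathcal P}|\le c_{v,\mathcal P}\prod_{\alpha\in\mathcal P}|e_\alpha|$.*

*Proof.* Fix $D$. By scaling, we may assume that every $e_\alpha$ has size at most one.

For a function $\phi$ of $x_{1:w}$, let $\|\nabla_Q\phi\|$ be its largest absolute iterated difference, taking one difference between two values in each coordinate of $Q$. For $Q=\emptyset$, this is $\sup|\phi|$. With $z^Q=\prod_{u\in Q}z_u$, put

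$$\langle\phi\rangle=\sum_{Q\subseteq[w]}\|\nabla_Q\phi\|\,z^Q=\langle\phi\rangle_0+z_w\langle\phi\rangle_1,$$

where the two terms collect the sets that omit and contain $w$, respectively.

For a kernel $f$ at site $w$, write $f\phi=\sum_{x_w}f(x_w\mid\cdot)\phi$. The discrete product rule expresses $\nabla_Q(f\phi)$ as a sum over $U\subseteq Q$ of terms $(\nabla_Uf)(\nabla_{Q\setminus U}\phi)$. In each factor, the coordinates of $Q$ that are not differenced are held at fixed values.

For $f=\bar g_w$, the term $U=\emptyset$ is at most $\|\nabla_Q\phi\|$. In every other case below, $\nabla_Uf$ has zero mass, so the term is at most $|\nabla_Uf|\,\|\nabla_{(Q\setminus U)\cup\{w\}}\phi\|$.

We have $|\nabla_u\bar g_w|\le C_{wu}$. We also have $|\nabla_U\bar g_w|\le2^{|U|}$ and $|\nabla_Ue_\alpha|\le2^{|U|}$. These vanish unless $U\subseteq\mathrm{pa}(w)$ and $U\subseteq I_\alpha$, respectively. Equation (12) therefore gives

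$$\langle\bar g_w\phi\rangle+\sum_{\alpha\text{ rooted at }w}t_\alpha\langle e_\alpha\phi\rangle\preceq\langle\phi\rangle_0+z_w\langle\phi\rangle_1=\langle\phi\rangle,$$

where $\preceq$ compares polynomials coefficient by coefficient.

Apply this for $w=n,n-1,\dots,1$, starting from $\phi=x_v$. At the end, every function is a constant, and its bracket is its absolute value. Hence $\sum_{\mathcal P}t^{\mathcal P}|F_{v,\mathcal P}|\preceq\langle x_v\rangle\preceq1+z_v$. ∎

**Lemma B.6** (Summability). *Set $t_\alpha=\tau^{|S_\alpha|}$, and define*

$$\beta_{vu}=\sum_{\mathcal P:\,u\in U_{\mathcal P}}c_{v,\mathcal P}\,t^{\mathcal P}.$$

*Then $\|\beta\|_*\le1$.*

*Proof.* Let $\Xi_{wu}$ be the sum of $(2\tau)^{|S_\alpha|}$ over marks rooted at $w$ with $u\in U_\alpha$. The counts in Appendix A give

$$\|\Xi\|_*\le2\Delta^7\sum_{k\ge1}k(2\tau\Delta^2)^k\le16\tau\Delta^9=\frac s{2L}.$$

For row sums, use $|U_\alpha|\le\Delta^7|S_\alpha|$. For column sums, choose a site within distance six of $u$, a connected set containing that site, and a root. The factor two allows for marks with $S=\emptyset$.

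We show by induction that $z_w\le(s/L)(\Gamma\mathbf 1)_w\le s$. If this holds at earlier sites, then

$$\prod_{u\in I_\alpha}(1+2z_u)\le(1+2s)^{(\Delta+1)|S_\alpha|}\le2^{|S_\alpha|}.$$

The last sum in Eq. (12) is thus at most $\Xi_{ww}\le s/(2L)$. The middle sum is at most $(2s\Delta)^2\le s/(2L)$. The claim follows from $C\Gamma\mathbf 1+\mathbf 1=\Gamma\mathbf 1$.

Let $J$ be the Jacobian of the right side of Eq. (12) with respect to $z$, at these values. Entrywise,

$$0\le J\le C+8s\Delta\,\Omega+2\Xi.$$

Since $8s\Delta^2+s/L\le1/(2L)$, Eq. (8) gives $\|\sum_kJ^k\|_*\le2L$. Nonnegativity of the coefficients and the chain rule give

$$\beta_{vu}\le\sum_{\alpha:\,u\in U_\alpha}t_\alpha\frac{\partial z_v}{\partial t_\alpha}\le\Big(\sum_{k\ge0}J^k\,\Xi\Big)_{vu}.$$

Thus $\|\beta\|_*\le s\le1$. ∎

### B.5 Covariance Bound and Proof of Theorem 4.2

For a function $F$ of the table, put $[\![F]\!]=\|F\|_\infty\Pr(F\ne0)^{\gamma/2}$.

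**Lemma B.7** (Local covariance). *There is a nonnegative matrix $\Sigma$ with $\|\Sigma\|_*\le4L^2$ such that, whenever $F$ and $F'$ depend on the columns in $U$ and $U'$, respectively,*

$$|\mathrm{Cov}(F,F')|\le R\,[\![F]\!]\,[\![F']\!]\sum_{u\in U,\,u'\in U'}\Sigma_{uu'}.$$

*Proof.* Take two paths that agree before $w$ and differ at $w$. Continue them by successive maximal couplings. Their disagreement probabilities satisfy $d_v\le\sum_uC_{vu}d_u$ for $v>w$. Therefore

$$d_v\le\Gamma_{vw}.\tag{13}$$

Reveal the table one entry at a time, row by row in temporal order. As a function of a newly revealed entry in column $w$, the conditional mean of $F$ has oscillation at most $2\|F\|_\infty\sum_{u\in U}\Gamma_{uw}$. The covariance of two variables is at most one quarter of the product of their oscillations in absolute value. Summing over martingale increments gives

$$|\mathrm{Cov}(F,F')|\le R\|F\|_\infty\|F'\|_\infty\sum_{u\in U,\,u'\in U'}\sum_w\Gamma_{uw}\Gamma_{u'w}.$$

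Cauchy–Schwarz also gives

$$|\mathrm{Cov}(F,F')|\le\|F\|_\infty\|F'\|_\infty\{\Pr(F\ne0)\Pr(F'\ne0)\}^{1/2}.$$

Multiply the first bound to the power $1-\gamma$ by the second to the power $\gamma$. The map $b\mapsto b^{1-\gamma}$ is subadditive and satisfies $b^{1-\gamma}\le b+\gamma$. Expanding $\Gamma$ over directed paths therefore gives $\Gamma_{uw}^{1-\gamma}\le\widetilde\Gamma_{uw}$, where $\widetilde\Gamma=\sum_k(C+\gamma\Omega)^k$. Take $\Sigma=\widetilde\Gamma\widetilde\Gamma^\top$ and apply Eq. (8). ∎

**Proof of Theorem 4.2.** First let $R=R_0$. We choose $c_0$ so that

$$R\ge7,\qquad \rho\ge2M,\qquad \varepsilon\le\tfrac14,\qquad K\vartheta^{\gamma/2}\le\tau.\tag{14}$$

To see that an absolute constant suffices, put $b=\Delta L\ge2$. Below, $O(1)$ denotes absolute constants independent of $c_0$. The numbers $M$, $1/\delta$, and $1/\gamma$ are at most $b^{O(1)}$, while $\rho\ge b^{c_0}/(4\kappa)$. Using $\log(1/\kappa)\le1/\kappa$, we get

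$$\frac\gamma2\log\frac1\vartheta\ge\frac{b^{c_0-O(1)}-b^{O(1)}}\kappa,\qquad \log\frac K\tau\le\frac{(c_0+1)\,b^{O(1)}}\kappa.$$

The first lower bound also holds for $\log(1/\varepsilon)$. Hence Eq. (14) holds for a sufficiently large absolute $c_0$.

If $F_{v,\mathcal P}\ne0$, every nonempty set $S$ in $\mathcal P$ is a block. Lemmas B.4 and B.5, with Eqs. (10) and (14), give

$$[\![F_{v,\mathcal P}]\!]\le c_{v,\mathcal P}\prod_{(w,\emptyset)\in\mathcal P}\tau\prod_{(w,S)\in\mathcal P,\,S\ne\emptyset}(K\vartheta^{\gamma/2})^{|S|}\le c_{v,\mathcal P}\,t^{\mathcal P}$$

for nonempty $\mathcal P$, with $t$ as in Lemma B.6. Apply Lemma B.7 to each pair of nonconstant terms in Eq. (11):

$$|\mathrm{Cov}(\widehat V_v,\widehat V_{v'})|\le R_0\,(\beta\Sigma\beta^\top)_{vv'}.$$

The matrix on the right has row sums at most $4L^2R_0$. Averaging $\lfloor R/R_0\rfloor\ge R/(2R_0)$ independent batches proves Eq. (5). Theorem 4.1 gives unbiasedness, and Eq. (6) follows. ∎

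## C PROOF OF THE REPLICATION THRESHOLDS

All lower bounds use binary variables and the regime that treats everyone. We use Le Cam's inequality in the following form. If two mixtures of models have targets $\psi_+$ and $\psi_-$, and their data laws are within total variation $1/2$, then the minimax risk is at least $(\psi_+-\psi_-)^2/16$.

### C.1 The Parametric Lower Bound

Take $T=1$ and parentless outcomes with common mean $1/2\pm1/(12\sqrt{RN})$. Pinsker's inequality puts the two data laws within total variation $1/2$. This proves Theorem 5.1(a). ∎

### C.2 Too Few Trajectories

**Construction.** Let units be independent, and let all treatments be independent $\mathrm{Bernoulli}(\kappa)$ variables. Divide time into $k$ periods of length $\Delta$.

For one unit, let $\chi_j$ be the product of its first $\Delta-2$ treatments in period $j$. Let $\zeta'_j,\zeta_j\in\{-1,1\}$ encode its last two outcomes in that period, and put $\zeta_0=1$. For unknown signs $\sigma_1,\dots,\sigma_k$, set

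$$\mathbb E[\zeta'_j\mid\text{past}]=\frac{\sigma_j\chi_j\zeta_{j-1}}\Delta,\qquad \mathbb E[\zeta_j\mid\text{past}]=\frac{\zeta'_j}3.$$

All other outcomes are parentless fair coins.

The graph has degree at most $\Delta$, and outcome probabilities lie in $[1/3,2/3]$. Each site has at most one child, with influence at most $1/3$, so the column sums of $\Gamma$ are at most $3/2$. Its row sums are at most two by induction, because $1+(\Delta-2)/(2\Delta)+2/\Delta\le2$ and $1+2/3\le2$.

Under the target regime, $\mathbb E\zeta_k=(3\Delta)^{-k}\prod_j\sigma_j$. For each unit independently, draw the signs uniformly subject to $\prod_j\sigma_j=+1$ under one prior, and $\prod_j\sigma_j=-1$ under the other. The two values of $\Psi_T$ differ by $(3\Delta)^{-k}$.

**Information bound.** Let $P_0$ be the law of one unit's data with every $\sigma_j$ replaced by zero. Under $P_0$, the variables $\eta_{rj}=\chi_j\zeta_{j-1}\zeta'_j$, evaluated in replicate $r$, are independent and symmetric, with $\mathbb E_0\eta_{rj}^2=\kappa^{\Delta-2}$. The likelihood ratio for period $j$ is

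$$\prod_{r=1}^R\Big(1+\frac{\sigma_j\eta_{rj}}\Delta\Big)=a_j+\sigma_jb_j,$$

where $a_j>0$ and $b_j$ do not depend on $\sigma_j$, and $\mathbb E_0a_j=1$.

The two mixtures have densities $\prod_ja_j\pm\prod_jb_j$. Each has $\chi^2$-divergence $(\mathbb E_0[b_1^2/a_1])^k$ from the law with density $\prod_ja_j$. By Cauchy–Schwarz,

$$\mathbb E_0\frac{b_1^2}{a_1}=1-\mathbb E_0\frac{a_1^2-b_1^2}{a_1}\le1-\Big(\mathbb E_0\sqrt{a_1^2-b_1^2}\Big)^2.$$

Since $a_1^2-b_1^2=\prod_r(1-\eta_{r1}^2/\Delta^2)$, the right side is at most

$$1-\Big(1-\frac{\kappa^{\Delta-2}}{\Delta^2}\Big)^{2R}\le\iota:=\frac{2R\kappa^{\Delta-2}}{\Delta^2}<\frac1{9\Delta^2}.$$

Choose the least $k$ with $N\iota^k\le1/16$. The two $N$-unit mixtures are then within total variation $\sqrt{e^{1/16}-1}<1/2$. The risk is at least

$$\frac{(9\Delta^2)^{-k}}{16}\ge\frac{(16N)^{-a}}{144\Delta^2}.$$

This proves Theorem 5.1(b). ∎

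### C.3 Unknown Assignment Law

**Lower bound.** The term $1/(RN)$ follows from part (a). For the other term, take $T=1$ and independent units. A unit with parameter $\pi\in[2/5,3/5]$ has

$$\Pr(Z=1)=\pi,\qquad \mathbb E[Y\mid Z=1]=\frac1{4\pi},\qquad \mathbb E[Y\mid Z=0]=\frac12.$$

Assumptions 3.1–3.3 hold. The four probabilities of $(Z,Y)$ are affine in $\pi$, so the law of $R$ replicates is a polynomial in $\pi$ of degree at most $R$.

Let $\pi_j=2/5+jh$ for $0\le j\le R+1$, where $h=1/(5(R+1))$. Put mass $2^{-R}\binom{R+1}{j}$ on the even indices under one prior, and on the odd indices under the other. These priors have equal moments through order $R$. Drawing parameters independently across units therefore gives identical data laws.

The prior means of $\Psi_1$ differ by

$$\frac{2^{-R}}4\cdot\frac{(R+1)!\,h^{R+1}}{\prod_{j=0}^{R+1}\pi_j}\ge\frac{(6e)^{-R-1}}4.$$

Any estimator has the same mean under both mixtures. Its bias in some model is therefore at least half this gap in absolute value. Since $(6e)^2<e^6$, the lower bound follows.

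**Upper bound.** Use the plug-in g-formula. Estimate every unknown kernel by its empirical conditional law, and use the uniform law at unseen parent configurations.

Replace the kernels one at a time. The term for site $w$ in $\widehat V_v-V_v$ uses estimated kernels before $w$, the estimation error at $w$, and true kernels after $w$. By the coupling in Eq. (13), applied to $g(v)$, that error acts on a function with oscillation at most $\Gamma_{vw}$.

Put $\lambda_w=N^{-1}\sum_{v\in\mathcal I}\Gamma_{vw}$. Then $\max_w\lambda_w\le L/N$ and $\sum_w\lambda_w\le L$. Write the averaged term at $w$ as $\xi_w+\xi'_w$, separating seen and unseen parent configurations.

The $\xi_w$ are martingale differences with respect to the columns. Each of the at most $\kappa^{-\Delta}$ parent counts $n_b$ is binomial with success probability at least $\kappa^\Delta$. Hence $\mathbb E[\mathbf 1\{n_b>0\}/n_b]\le2/(R\kappa^\Delta)$, and

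$$\mathbb E\xi_w^2\le\frac{\lambda_w^2}4\sum_b\mathbb E\frac{\mathbf 1\{n_b>0\}}{n_b}\le\frac{\lambda_w^2\,\kappa^{-2\Delta}}R.$$

Also $|\xi'_w|\le\lambda_w$, and $\xi'_w\ne0$ with probability at most $\kappa^{-\Delta}e^{-\kappa^\Delta R}$. Orthogonality of the $\xi_w$ and Minkowski's inequality for the $\xi'_w$ give

$$\mathbb E(\widehat\Psi_t-\Psi_t)^2\le\frac{2L^2\kappa^{-2\Delta}}{RN}+2L^2\kappa^{-\Delta}e^{-\kappa^\Delta R}.$$

This proves Theorem 5.1(c). ∎
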